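# A Short Proof of the Local Minimax Bound for Shrinkage in Parametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen (2016) obtained a lower bound on the asymptotic risk of any estimator in a local neighborhood of a parametric restriction, and showed that a Stein-type estimator attains it as the effective shrinkage dimension $d$ grows. This paper gives a short proof. The lower bound covers models that are differentiable in quadratic mean with nonsingular information, and losses that are locally a positive definite quadratic and bounded away from zero elsewhere. The idea is to take as prior the nearest-point projection of a normal vector onto the neighborhood. The normal-model bound then follows from one score identity and the variance of a quadratic form, with no truncated prior and no tail estimate. It holds for every $d$, and its remainder is of order $d^{-1/2}$ instead of $d^{-1/3}$.

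Under the usual regularity conditions for maximum likelihood, and for $d>2$, we also derive Hansen's upper bound directly for the positive-part estimator, so that both halves of the efficiency theorem are proved.

## 1 Introduction

In a regular parametric model, no estimator improves on the maximum likelihood estimator (MLE) in worst-case asymptotic risk when the local parameter is unrestricted (Hájek, 1972). Hansen (2016) showed that the answer changes when the worst case is taken over a tube around a set of restrictions. His main result, Theorem 5, bounds the risk of every estimator on such a tube from below. His Theorems 2 and 3 show that a feasible shrinkage estimator dominates the MLE and meets this bound in high dimensions.

Most of the work lies in a bound for the normal model, his Theorem 4. A normal prior gives the right constant, but it does not lie in the tube. The usual remedy is to deflate its variance, restrict it to the tube, and correct for the discarded mass. In Hansen's proof this calls for the Bayes estimator of a truncated prior, a four-term decomposition of its risk, a tail estimate, and a deflation factor chosen to balance two errors.

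In this paper we move the normal vector to the nearest point of the tube. The resulting prior lies in the tube by construction. Projection onto a convex set is a contraction, so it cannot increase the Fisher information about the original normal vector. Its only cost is bounded by the mean overshoot of a quadratic form, which is at most half a standard deviation. None of the four steps above is needed.

The conclusion is also stronger. The remainder is smaller, and $d$ need not be large. Moreover, the lower bound applies to trimmed risk, which is the criterion used for the upper bound.

Two limitations carry over from the original theory: the model is parametric, and the sample size diverges before the dimension does. We also state explicitly two conditions on the loss that Hansen's proofs use. The quadratic expansion must hold jointly in both arguments (Section 2.1), and for the asymptotic lower bound its matrix must be positive definite.

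The normal-model bound descends from Pinsker (1980). Proofs by a deflated normal prior appear in Wasserman (2006, Theorem 7.28) and Tsybakov (2009, Chapter 3). Our score calculation is the one behind the inequality of van Trees (1968), whose use for minimax bounds was developed by Gill and Levit (1995). Belitser and Levit (1995) applied that inequality to Pinsker's problem. Used directly, it still requires one either to construct a nearly normal density inside the parameter set or to correct for mass outside it. Young (2026) allows prior densities that do not vanish at the boundary, by introducing an auxiliary function that does. Gassiat and Stoltz (2024) derive the classical asymptotic minimax theorem for quadratic loss from the van Trees inequality.

The closest precedent for our prior is in Takatsu and Kuchibhotla (2024, Supplement H.1), who map a scalar normal prior into an interval by an arctangent before applying the van Trees inequality. Our contribution is to use the nearest-point projection, which preserves Pinsker's constant and has an explicit error. We know of no earlier use of it for this purpose. The passage to the limit adapts the subsequence argument of van der Vaart (1998, Theorem 8.11), as Hansen's does. The upper bound rests on Stein (1981).

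Section 2 sets out the model and Section 3 the estimator. Sections 4–6 give its limit distribution and risk. Section 7 contains the lower bound and depends only on Section 2, apart from its closing corollary. Proofs are collected in the Appendix. Theorems 1–5 are numbered as their counterparts in the June 2015 version of Hansen's paper, and no result of that paper is used.

## 2 Model

Let $X_1,\dots,X_n$ be independent draws from a density $f(x,\theta)$ with respect to a measure $\mu$, where $\theta\in\Theta\subset\mathbb R^m$. The target is $\beta=g(\theta)\in\mathbb R^q$, and the restricted model is $\Theta_0=\{\theta\in\Theta:r(\theta)=0\}$, where $r(\theta)\in\mathbb R^p$. Both functions are differentiable, with $G(\theta)=\partial g(\theta)'/\partial\theta$ and $R(\theta)=\partial r(\theta)'/\partial\theta$.

Fix an interior point $\theta_0$ of $\Theta$ and consider the sequences

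$$\theta_n=\theta_0+n^{-1/2}h,\qquad \beta_n=g(\theta_n),\qquad h\in\mathbb R^m. \tag{1}$$

Write $\beta_0=g(\theta_0)$, $G=G(\theta_0)$ and $R=R(\theta_0)$. Throughout, $R$ has rank $p$ and the Fisher information at $\theta_0$ is nonsingular, with inverse $V$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\Rightarrow$ for convergence in distribution.

### 2.1 Loss Function

**Assumption 1.** *The loss $\ell(\beta,T)$ is measurable and nonnegative. For a symmetric matrix $W\ge0$,*

$$\ell(\beta,T)=(T-\beta)'W(T-\beta)+o(|T-\beta|^2)\quad\text{as }(\beta,T)\to(\beta_0,\beta_0). \tag{2}$$

This is the expansion that Hansen takes from his Assumption 2, in his equation (53). For a nonnegative loss it holds if $\ell(\beta,\beta)=0$ and the Hessian in $T$ is jointly continuous near $(\beta_0,\beta_0)$.

Continuity of the Hessian only along the diagonal $T=\beta$ would not be enough. Take $g(\theta)=\theta$, $\beta_0=0$ and $u=T-\beta$. Let $\ell=|u|^2$ when $\beta=0$, and otherwise let

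$$\ell=\frac{|\beta|^4|u|^2}{|\beta|^4+|u|^2}+|u|^4 .$$

The Hessian on the diagonal is $2I$, yet the estimator $T_n=0$ has $n\ell(\beta_n,0)\le2|h|^4/n\to0$. No positive lower bound is then possible, so the assumption has to be read jointly.

### 2.2 Local Regions

Following Hansen, define $V_\beta=G'VG$ and

$$\begin{aligned}
A&=W^{1/2}G'VR(R'VR)^{-1}R'VGW^{1/2},\\
B&=R(R'VR)^{-1}R'VGWG'VR(R'VR)^{-1}R'.
\end{aligned} \tag{3}$$

We suppose $A\neq0$ and write

$$v=\operatorname{tr}(WV_\beta),\qquad t=\operatorname{tr}(A),\qquad d=t/\|A\|\ge1 .$$

The number $d$ is the effective shrinkage dimension. For $0<c<\infty$, the local region is

$$H(c)=\{h:h'Bh\le ct\}. \tag{4}$$

It is closed and convex, and it is unbounded when $B$ is singular.

### 2.3 Standard Coordinates

Reparametrizing by $V^{-1/2}\theta$ replaces $(h,G,R)$ with $(V^{-1/2}h,V^{1/2}G,V^{1/2}R)$. It leaves $A$, $V_\beta$, $h'Bh$ and the estimators of $\beta$ below unchanged. We therefore take $V=I$ in Theorem 1 and in all proofs.

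Set $K=W^{1/2}G'$, and let $P=R(R'R)^{-1}R'$ be the orthogonal projection onto the range of $R$. Then

$$A=KPK',\qquad B=PK'KP,\qquad v=\operatorname{tr}(KK'). \tag{5}$$

In particular, $A$ and $B$ have the same nonzero eigenvalues.

## 3 Estimation

Let $\widehat\theta_n$ maximize the log likelihood $\mathcal L_n$ over $\Theta$, and let $\widehat V_n$ be a consistent estimator of $V$. The restricted estimator $\widetilde\theta_n$ may be any of the following:

1. the maximizer of $\mathcal L_n$ over $\Theta_0$;
2. the minimizer of $(\widehat\theta_n-\theta)'\widehat V_n^{-1}(\widehat\theta_n-\theta)$ over $\Theta_0$;
3. $\widehat\theta_n-\widehat V_n\widehat R_n(\widehat R_n'\widehat V_n\widehat R_n)^{-1}r(\widehat\theta_n)$, where $\widehat R_n=R(\widehat\theta_n)$.

Put $\widehat\beta_n=g(\widehat\theta_n)$ and $\widetilde\beta_n=g(\widetilde\theta_n)$. Given a shrinkage parameter $\widehat\tau_n\ge0$, Hansen's positive-part estimator is

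$$\widehat\beta_n^*=\widehat\beta_n-\min\left(1,\frac{\widehat\tau_n}{D_n}\right)(\widehat\beta_n-\widetilde\beta_n),\qquad D_n=n\ell(\widehat\beta_n,\widetilde\beta_n), \tag{6}$$

where the minimum is read as $1$ if $D_n=0$.

## 4 Asymptotic Distribution

The next assumption is used only for the upper bound. It collects Hansen's Assumptions 1 and 3, with $\tau>0$ as in his risk theorem. Parts (a) and (b) are the likelihood conditions that he adopts from Newey and McFadden (1994, Theorem 3.3).

**Assumption 2.**

(a) *$\Theta$ is compact and distinct parameters give distinct distributions. At each $\theta$, $\log f(X_i,\theta)$ is continuous with probability one, and $\mathbb E_{\theta_0}\sup_\Theta|\log f(X_i,\theta)|<\infty$.*

(b) *On a neighborhood $N$ of $\theta_0$, $f$ is positive and twice continuously differentiable in $\theta$. The quantities $\int\sup_N|\nabla_\theta f|\,d\mu$, $\int\sup_N\|\nabla_\theta^2f\|\,d\mu$ and $\mathbb E_{\theta_0}\sup_N\|\nabla^2_\theta\log f\|$ are finite.*

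(c) *$r(\theta_0)=0$, and $G(\theta)$ and $R(\theta)$ are continuous near $\theta_0$.*

(d) *$\widehat\tau_n\to_p\tau>0$.*

Define the Lipschitz map $\gamma(y)=\tau y/\max(\tau,|y|^2)$ on $\mathbb R^q$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $Z\sim\mathrm N(h,I)$. In standard coordinates, along the sequence (1),*

$$\begin{aligned}
\sqrt n\,W^{1/2}(\widehat\beta_n-\beta_n)&\Rightarrow K(Z-h),\\
\sqrt n\,W^{1/2}(\widehat\beta^*_n-\beta_n)&\Rightarrow K(Z-h)-\gamma(KPZ).
\end{aligned} \tag{7}$$

*The scaled losses $n\ell(\beta_n,\widehat\beta_n)$ and $n\ell(\beta_n,\widehat\beta_n^*)$ converge in distribution to the squared norms of these limits.*

## 5 Asymptotic Risk

For an estimator sequence $T=\{T_n\}$, the trimmed asymptotic risk is

$$\rho(h,T)=\lim_{\zeta\to\infty}\liminf_{n\to\infty}\mathbb E_{\theta_n}\min[n\ell(\beta_n,T_n),\zeta]. \tag{8}$$

Set $\tau^*=t-2\|A\|=t(1-2/d)$.

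**Theorem 2.** *Let Assumptions 1 and 2 hold, with $d>2$ and $0<\tau\le2\tau^*$. Then $\rho(h,\widehat\beta^*)<\rho(h,\widehat\beta)=v$ for every $h$. For every $0<c<\infty$,*

$$\sup_{h\in H(c)}\rho(h,\widehat\beta^*)\le v-\frac{\tau(2\tau^*-\tau)}{(1+c)\,t}. \tag{9}$$

The choice $\widehat\tau_n=\operatorname{tr}(\widehat A_n)-2\|\widehat A_n\|$, truncated at zero, gives $\tau=\tau^*$ for any consistent estimator $\widehat A_n$ of $A$. In that case (9) reads

$$\sup_{h\in H(c)}\rho(h,\widehat\beta^*)\le v-\frac{(1-2/d)^2}{1+c}\,t. \tag{10}$$

The original proof first removes the positive part by a comparison lemma from Hansen (2015). We avoid that lemma by applying Stein's identity to $\gamma$ itself and bounding the result by a tangent line.

## 6 High Dimensional Shrinkage

Limits as $d\to\infty$ are taken along a sequence of models.

**Theorem 3.** *Let Assumptions 1 and 2 hold in each model. Suppose that $t/v\to a$ and $\tau/\tau^*\to1$ as $d\to\infty$. Then for every $0<c<\infty$,*

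$$\limsup_{d\to\infty}\sup_{h\in H(c)}\frac{\rho(h,\widehat\beta^*)}{v}\le1-\frac a{1+c}.$$

## 7 Minimax Risk

We begin with the normal model, where $W$ may be singular.

**Theorem 4.** *Let $Z\sim\mathrm N(h,V)$. For every estimator $T=T(Z)$ and every $0<c<\infty$,*

$$\sup_{h\in H(c)}\mathbb E_h(T-G'h)'W(T-G'h)\ \ge\ v-\frac{t+c\sqrt{2\operatorname{tr}(A^2)}}{1+c}\ \ge\ v-\frac{1+c\sqrt{2/d}}{1+c}\,t. \tag{11}$$

To transfer this bound to the parametric model we use the following conditions in place of Assumption 2.

**Assumption 3.**

(a) *The model is differentiable in quadratic mean at $\theta_0$. That is, for a score function $s$ with $\mathbb E_{\theta_0}ss'=V^{-1}$, as $u\to0$,*

$$\int\left[f(x,\theta_0+u)^{1/2}-f(x,\theta_0)^{1/2}-\tfrac12u's(x)f(x,\theta_0)^{1/2}\right]^2d\mu=o(|u|^2).$$

(b) *$W>0$, and $\inf_{|T-\beta_0|\ge\varepsilon}\ell(\beta_0,T)>0$ for every $\varepsilon>0$.*

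The separation condition in (b) is implied by Hansen's Assumption 4. He invokes $W>0$ in the proof of his Theorem 5, after equation (78).

Define the local maximum risk

$$\mathcal M(c,T)=\sup_{F}\ \lim_{\zeta\to\infty}\ \liminf_{n\to\infty}\ \max_{h\in F}\ \mathbb E_{\theta_n}\min[n\ell(\beta_n,T_n),\zeta], \tag{12}$$

where $F$ ranges over the finite subsets of $H(c)$.

**Theorem 5.** *Let Assumptions 1 and 3 hold. For every estimator sequence $T$ and every $0<c<\infty$,*

$$\sup_F\liminf_{n\to\infty}\max_{h\in F}\mathbb E_{\theta_n}n\ell(\beta_n,T_n)\ \ge\ \mathcal M(c,T)\ \ge\ v-\frac{1+c\sqrt{2/d}}{1+c}\,t. \tag{13}$$

*If $d\to\infty$ and $t/v\to a$ along a sequence of such models, then*

$$\liminf_{d\to\infty}\ \inf_T\frac{\mathcal M(c,T)}v\ge1-\frac a{1+c}. \tag{14}$$

Hansen bounds the leftmost expressions in (11) and (13), for sufficiently large $d$, by

$$v-\left[\frac1{1+c}+\frac{4c}{(1+c)^{2/3}}\,d^{-1/3}\right]t .$$

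Since $\sqrt2\,(1+c)^{-1}d^{-1/2}<4(1+c)^{-2/3}d^{-1/3}$ for all $d\ge1$, Theorems 4 and 5 contain his statements. For example, when $v=t$ his bound is positive only for $d>64(1+c)$, whereas ours is positive for $d>2$.

The upper and lower bounds can now be compared under the single criterion (12).

**Corollary 1.** *Let Assumptions 1–3 hold. Then $\mathcal M(c,\widehat\beta)=v$. Under the conditions of Theorem 3, both $\mathcal M(c,\widehat\beta^*)/v$ and $\inf_T\mathcal M(c,T)/v$ converge to $1-a/(1+c)$. In a fixed model with $\tau=\tau^*$ and $d\ge8$,*

$$\mathcal M(c,\widehat\beta^*)-\inf_T\mathcal M(c,T)\le t\sqrt{2/d}\qquad\text{for all }0<c<\infty .$$

## 8 Conclusion

Projecting a normal prior onto the local region removes the truncation argument from Hansen's efficiency theorem. The dimension then enters the lower bound only through the variance of one quadratic form. We have not determined the optimal order of the remainder, nor treated joint limits in $n$ and $d$.

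## 9 Appendix

**Proof of Theorem 1.** This is standard likelihood theory, included for completeness. Work first under $\theta_0$, and put $\Delta_n=n^{-1/2}\nabla\mathcal L_n(\theta_0)$. Assumption 2(a)–(b) gives three facts (Newey and McFadden, 1994, Lemma 2.4, Theorem 2.5 and the proof of Theorem 3.3):

- the maximizer of $\mathcal L_n$ over a compact subset of $\Theta$ containing $\theta_0$ is consistent;
- $\Delta_n\Rightarrow\mathrm N(0,I)$;
- $-n^{-1}\nabla^2\mathcal L_n(\bar\theta_n)\to_pI$ whenever $\bar\theta_n\to_p\theta_0$.

The first-order condition for the MLE thus yields $\sqrt n(\widehat\theta_n-\theta_0)=\Delta_n+o_p(1)$.

The first restricted estimator is consistent because $\Theta_0$ is compact. The second is consistent because $\theta_0$ is feasible in its minimization. For either one, put $u_n=\sqrt n(\widetilde\theta_n-\theta_0)$. Mean value expansions of the Lagrange conditions give, for a multiplier $\lambda_n$,

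$$\left[\begin{pmatrix}I&R\\R'&0\end{pmatrix}+o_p(1)\right]\begin{pmatrix}u_n\\\lambda_n\end{pmatrix}=\begin{pmatrix}\Delta_n+o_p(1)\\0\end{pmatrix}.$$

The limiting matrix is invertible, so $u_n=(I-P)\Delta_n+o_p(1)$. The third restricted estimator has the same expansion, because $\sqrt n\,r(\widehat\theta_n)=R'\Delta_n+o_p(1)$.

By Taylor's theorem, $\mathcal L_n(\theta_n)-\mathcal L_n(\theta_0)=h'\Delta_n-|h|^2/2+o_p(1)$. Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6) then show that under $\theta_n$ the $o_p(1)$ terms remain negligible and $\Delta_n\Rightarrow Z\sim\mathrm N(h,I)$. By the delta method,

$$\sqrt n(\widehat\beta_n-\beta_n)=G'(\Delta_n-h)+o_p(1),\qquad \sqrt n(\widehat\beta_n-\widetilde\beta_n)=G'P\Delta_n+o_p(1).$$

Hence (2) gives $D_n=|KP\Delta_n|^2+o_p(1)$, and (7) follows from (6) by continuous mapping. Both estimation errors are $O_p(n^{-1/2})$, so (2) also gives the limits of the losses. ∎

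**Proof of Theorem 2.** By Theorem 1, the trimmed expectations in (8) converge for each $\zeta$. By monotone convergence in $\zeta$, each risk equals the expected squared norm of the corresponding limit in (7). In particular, $\rho(h,\widehat\beta)=v$.

Stein's (1981) identity states that $\mathbb E(Z-h)'\psi(Z)=\mathbb E\operatorname{div}\psi(Z)$ for Lipschitz $\psi:\mathbb R^m\to\mathbb R^m$. Apply it to $\psi(z)=K'\gamma(KPz)$. With $Y=KPZ$ and $\dot\gamma$ the Jacobian of $\gamma$, we obtain

$$\rho(h,\widehat\beta^*)=v-\mathbb E\,\Gamma,\qquad \Gamma=2\operatorname{tr}\big(A\dot\gamma(Y)\big)-|\gamma(Y)|^2 .$$

Put $\xi=|Y|^2$ and $\kappa=\tau(2\tau^*-\tau)\in[0,t^2]$. The event $\xi=\tau$ has probability zero, and

$$\Gamma=2t-\xi>0\ \ \text{ if }\xi<\tau,\qquad\quad \Gamma=\frac{2\tau t-\tau^2}{\xi}-\frac{4\tau\,Y'AY}{\xi^2}\ge\frac\kappa\xi\ \ \text{ if }\xi>\tau .$$

The first case has positive probability, so $\mathbb E\,\Gamma>0$. This proves strict dominance.

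For $h\in H(c)$ we have $\mathbb E\xi=h'Bh+t\le\sigma$, where $\sigma=(1+c)t$. Let $L(\xi)=\kappa(2\sigma-\xi)/\sigma^2$ be the tangent to the convex function $\kappa/\xi$ at $\sigma$. If $\xi>\tau$, then $\Gamma\ge\kappa/\xi\ge L(\xi)$. If $\xi<\tau$, then again $\Gamma=2t-\xi\ge L(\xi)$, because $2t-\tau\ge\kappa/\tau\ge L(\tau)$ and the slope of $L$ lies in $[-1,0]$. Therefore $\mathbb E\,\Gamma\ge L(\mathbb E\xi)\ge\kappa/\sigma$, which is (9). ∎

**Proof of Theorem 3.** Theorem 2 applies for all large $d$, and $\tau(2\tau^*-\tau)/t^2\to1$. Divide (9) by $v$. ∎

**Proof of Theorem 4.** Put $U=W^{1/2}T(Z)$, so that the loss is $|U-Kh|^2$. Let $M$ denote the supremum in (11), which we may assume finite. For $\omega>0$, set

$$\Sigma=cP+\omega(I-P),\qquad \Omega=(I+\Sigma^{-1})^{-1}=\frac c{1+c}P+\frac\omega{1+\omega}(I-P).$$

*The prior.* Draw $x\sim\mathrm N(0,\Sigma)$ and $e\sim\mathrm N(0,I)$ independently. Let $h=\phi(x)$ be the point of $H(c)$ nearest to $x$, and let $Z=h+e$. Since $H(c)$ is closed and convex, $\phi$ is 1-Lipschitz. Its Jacobian $J$ therefore exists almost everywhere and satisfies $J'J\le I$. Also $|h|\le|x|$ and $\mathbb E|U-Kh|^2\le M$, so $U$ is square integrable.

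*The score.* The joint density of $(x,Z)$ is

$$\pi(x,z)\propto\exp\left(-\tfrac12|z-\phi(x)|^2-\tfrac12x'\Sigma^{-1}x\right),$$

with score $S=\nabla_x\log\pi=J'e-\Sigma^{-1}x$. For fixed $z$, the function $\pi(\cdot,z)$ is locally Lipschitz, and both it and its gradient have Gaussian decay. Integrating along coordinate lines gives $\int\nabla_x\pi\,dx=0$. Together with the independence of $e$ and $x$, this shows that

$$\mathbb E(S\mid Z)=0,\qquad \mathbb E(S\mid x)=-\Sigma^{-1}x,\qquad \mathbb E\,SS'=\mathbb E\,J'J+\Sigma^{-1}\le\Omega^{-1}. \tag{15}$$

Let $b=\operatorname{tr}(K\Omega K')$, which also equals $\mathbb E[x'K'K\Omega\Sigma^{-1}x]$. Expanding $|U-Kh-K\Omega S|^2\ge0$ and using (15),

$$\begin{aligned}
M&\ge2\,\mathbb E\big[(U-Kh)'K\Omega S\big]-\mathbb E|K\Omega S|^2\\
&\ge2\,\mathbb E\big[h'K'K\Omega\Sigma^{-1}x\big]-b\\
&=b-2\,\mathbb E\big[(x-h)'K'K\Omega\Sigma^{-1}x\big].
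\end{aligned} \tag{16}$$

*The cost of projecting.* If $x\in H(c)$, then $h=x$. Otherwise $h'Bh=ct$ and $x-h$ points along the outward normal, so $x-h=\lambda Bh$ for some $\lambda\ge0$. In that case $h'Bx=ct+\lambda|Bh|^2\ge ct$. In both cases $x-h$ lies in the range of $P$, and

$$(x-h)'Bx\le(x'Bx-ct)_+ .$$

The set $H(c)$ is invariant under translations by the null space of $P$, so $x-h$ is a function of $Px$. It is thus independent of the mean-zero vector $(I-P)x$. Since $\Omega\Sigma^{-1}=P/(1+c)+(I-P)/(1+\omega)$, the last expectation in (16) equals $\mathbb E[(x-h)'Bx]/(1+c)$.

The variable $x'Bx-ct$ has mean zero and variance $2c^2\operatorname{tr}(A^2)$. Hence

$$2\,\mathbb E(x'Bx-ct)_+=\mathbb E|x'Bx-ct|\le c\sqrt{2\operatorname{tr}(A^2)},$$

and (16) gives

$$M\ge b-\frac c{1+c}\sqrt{2\operatorname{tr}(A^2)} .$$

As $\omega\to\infty$, $b\to v-t/(1+c)$ by (5). This proves the first inequality in (11). The second follows from $\operatorname{tr}(A^2)\le t\|A\|=t^2/d$. ∎

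**Proof of Theorem 5.** We use local asymptotic normality (van der Vaart, 1998, Theorem 7.2). Under Assumption 3(a), the likelihood ratio $\Lambda_n$ of $\theta_n$ to $\theta_0$ satisfies, for each $h$ and under $\theta_0$,

$$\log\Lambda_n=h'\Delta_n-\tfrac12|h|^2+o_p(1),\qquad \Delta_n=n^{-1/2}\sum_{i=1}^ns(X_i)\Rightarrow\mathrm N(0,I). \tag{17}$$

The first inequality in (13) holds because trimming can only reduce the loss. For the second, we may assume that $M=\mathcal M(c,T)$ is finite. Let $h_1=0,h_2,h_3,\dots$ be dense in $H(c)$. Taking $F=\{h_1,\dots,h_k\}$ and $\zeta=k$ in (12), choose $n_1<n_2<\cdots$ such that

$$\mathbb E_{\theta_n}\min[n\ell(\beta_n,T_n),k]\le M+1/k\qquad\text{for }n=n_k\text{ and }h\in\{h_1,\dots,h_k\}. \tag{18}$$

Put $U_n=\sqrt n\,W^{1/2}(T_n-\beta_0)$. By (2) and Assumption 3(b), there is a $\delta\in(0,1]$ such that $n\ell(\beta_0,T_n)\ge\delta\min(|U_n|^2,n)$. Since $n_k\ge k$, (18) at $h=0$ gives

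$$\mathbb E_{\theta_0}\min(|U_{n_k}|^2,k)\le(M+1)/\delta .$$

Thus $U_{n_k}$ is tight under $\theta_0$. By Prohorov's theorem, $(U_n,\Delta_n)\Rightarrow(U,Z)$ under $\theta_0$ along a further subsequence, where $Z\sim\mathrm N(0,I)$.

Fix $h=h_j$ and work along this subsequence. We have $\sqrt n(\beta_n-\beta_0)\to G'h$, and $\sqrt n(T_n-\beta_0)=O_p(1)$ because $W>0$. Hence (2) gives $n\ell(\beta_n,T_n)=|U_n-Kh|^2+o_p(1)$ under $\theta_0$, and the trimming at $k$ is inactive with probability tending to one.

The left side of (18) is at least $\mathbb E_{\theta_0}\big(\min[n\ell(\beta_n,T_n),k]\,\Lambda_n\big)$. Nonnegative variables with $Y_n\Rightarrow Y$ satisfy $\mathbb EY\le\liminf\mathbb EY_n$. Therefore (17) and (18) imply

$$\mathbb E\left[\,|U-Kh|^2\,e^{h'Z-|h|^2/2}\right]\le M. \tag{19}$$

By Fatou's lemma, (19) extends from the points $h_j$ to all of $H(c)$. The case $h=0$ shows that $U$ is square integrable. By the conditional Jensen inequality, (19) remains true with $\mathbb E(U\mid Z)$ in place of $U$.

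The exponential factor in (19) is the density of $\mathrm N(h,I)$ relative to $\mathrm N(0,I)$. So $W^{-1/2}\mathbb E(U\mid Z)$, viewed as a function of $Z$, is an estimator in the normal model with risk at most $M$ throughout $H(c)$. Theorem 4 now gives (13). Dividing by $v$ and letting $d\to\infty$ gives (14). ∎

**Proof of Corollary 1.** For $T=\widehat\beta$ or $\widehat\beta^*$, the trimmed expectations converge for each $h$ and $\zeta$ by Theorem 1. A maximum over a finite set commutes with limits, so $\mathcal M(c,T)=\sup_{h\in H(c)}\rho(h,T)$. This equals $v$ for the MLE, and the two limits follow from Theorem 3 and (14). Finally, (10) and (13) give

$$\mathcal M(c,\widehat\beta^*)-\inf_T\mathcal M(c,T)\le\frac{4/d+c\sqrt{2/d}}{1+c}\,t,$$

and $4/d\le\sqrt{2/d}$ when $d\ge8$. ∎
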